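# Singing in trios: the qubit depolarizing channel has positive quantum capacity up to p = 0.22138

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise threshold for positive quantum capacity of the qubit depolarizing channel. The best lower bound known to us, $\frac34(1-1/\sqrt2)\approx0.21967$, comes from a Gaussian channel that describes small excitations above a product state. That Gaussian channel becomes antidegradable at exactly this noise level, so no better code for it can help. We pass this barrier by changing the vacuum. We group the qubits in threes, fill the groups with $W$ states, and excite a group by flipping its three spins. This gives $p_{\rm th}\ge p_*>0.2213895$, where $p_*$ is an explicit algebraic number. Blocks of one or two qubits cannot pass the barrier under the same criterion. The proof uses no numerical optimization, and its arithmetic can be checked by hand.

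---

How much noise can a channel tolerate before its quantum capacity $Q$ vanishes? The capacity is a regularized coherent information [1], so the answer may depend on inputs entangled over arbitrarily many channel uses. The question is open even for the qubit depolarizing channel
$$
\mathcal D_\eta(X)=\eta X+(1-\eta)\,\mathrm{tr}(X)\,\frac{\mathbb I}{2},\qquad 0\le\eta\le1,
$$
whose total Pauli error probability is $p=\frac34(1-\eta)$. Let $p_{\rm th}$ be the supremum of the values of $p$ with $Q>0$. No-cloning gives $p_{\rm th}\le1/4$ [2]. Thirty years of work on inner codes raised the lower bound from $0.18929$ to about $0.1949$ [3–7].

Ahmed, Bhalerao, Lee, Leditzky, Leung, Schaeffer and Smith [8] then showed that $\mathcal D_\eta^{\otimes M}$ acts, for large $M$, as a thermal attenuator on symmetric states with few excitations above $|0\rangle^{\otimes M}$. A numerically optimized bosonic code gave them $p_{\rm th}\ge0.2029161$. It is now known that every single-mode Gaussian channel that is not antidegradable has positive capacity [9, Theorem 4; 10, Theorem 5]. This led in [10] to
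$$
p_{\rm th}\ge\tfrac34\bigl(1-1/\sqrt2\bigr)\approx0.2196699 .
$$
The attenuator of [8] is antidegradable for $\eta\le1/\sqrt2$, so it has nothing more to give.

In this work we show that the depolarizing channel keeps a positive capacity beyond that point. We replace the product vacuum by a tensor power of an entangled block, and extend to this setting the lower bound on coherent information in [8, Theorem 6]. One number, a sum of two Fisher informations, then certifies positive capacity whenever it exceeds $1$. At $\eta=1/\sqrt2$ this number is at most $1$ for every block of one or two qubits. For the three-qubit $W$ state it is $2218/2205$. We obtain $p_{\rm th}>0.2213895$.

The new ingredient is the entangled vacuum. The passage from a block to a code follows earlier work. The limit theorem is modeled on [8, 10] and on local asymptotic normality [11]. The use of two mirror-image wave packets together with an entropic uncertainty relation is due to Mele, Catalano, Fanizza, Giovannetti and Lami [9]. A related figure of merit for single-qubit probes appears in [10]. Fisher information was used in [12] to certify capacity assisted by symmetric side channels, whereas we use no assistance. The idea of placing a small block under an outer code goes back to Shor and Smolin [4].

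***Preliminaries —*** Entropies are in bits unless stated otherwise. For a finite-dimensional channel $\mathcal N$ and any input $\omega$ to $M$ uses, the coding theorem [1] gives $Q(\mathcal N)\ge\frac1M I_c(\omega,\mathcal N^{\otimes M})$.

Fix orthonormal inputs $\psi$ (the *vacuum*) and $\phi$ (the *excitation*) of $\mathcal N$, and put
$$
\rho=\mathcal N(|\psi\rangle\langle\psi|),\qquad \Gamma=\mathcal N(|\phi\rangle\langle\psi|).
$$
We always assume that $\rho$ is invertible. This holds for $\mathcal N=\mathcal D_\eta^{\otimes n}$ with $\eta<1$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_i$, define
$$
F(\mathcal N;\psi,\phi)=\sum_{i,j}\frac{2\,|\Gamma_{ij}|^2}{\lambda_i+\lambda_j}. \tag{1}
$$

A bosonic mode has Fock states $|k\rangle$ and quadratures $\hat r_1=(\hat a+\hat a^\dagger)/\sqrt2$ and $\hat r_2=(\hat a-\hat a^\dagger)/(i\sqrt2)$. Let $\mathcal H_K=\mathrm{span}\{|0\rangle,\dots,|K\rangle\}$. For $M\ge K$, the isometry $E_M$ on $\mathcal H_K$ sends $|k\rangle$ to the normalized sum of all tensor products of $k$ copies of $\phi$ and $M-k$ copies of $\psi$.

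A *code* is a pair of orthonormal vectors $\chi_0,\chi_1$ of the mode. We test it in two experiments, with uniform bits $U$ and $V$.

- Prepare $\chi_U$, measure $\hat r_1$, and add independent centered Gaussian noise of variance $\sigma_1^2$. Call the result $Y_1$.
- Prepare $(\chi_0+(-1)^V\chi_1)/\sqrt2$, measure $\hat r_2$, and add such noise of variance $\sigma_2^2$. Call the result $Y_2$.

The score of the code is
$$
\Delta_{\sigma_1,\sigma_2}(\chi_0,\chi_1)=I(U:Y_1)+I(V:Y_2)-1 .
$$

***Main results —*** We first show that two Gaussian quadrature measurements emerge above the vacuum $\psi^{\otimes M}$.

**Theorem 1.** *Let $\mathcal N$ be a finite-dimensional channel with $\rho$ invertible and $F(\mathcal N;\psi,\phi)>1$. For a suitable phase of $\phi$, there are variances with $\sigma_1^2\sigma_2^2<1/4$ such that, for every fixed $K$ and every code in $\mathcal H_K$,*
$$
\liminf_{M\to\infty}I_c(\omega_M,\mathcal N^{\otimes M})\ \ge\ \Delta_{\sigma_1,\sigma_2}(\chi_0,\chi_1),
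\qquad
\omega_M=\frac12\sum_{u=0,1}E_M|\chi_u\rangle\langle\chi_u|E_M^\dagger .
$$

*Proof sketch.* The receiver measures the same observable on every block and adds the outcomes. The sum converges to a quadrature plus Gaussian noise. Two choices of observable give the two quadratures, and the uncertainty relation turns these statistics into coherent information. The full proof is in Section III of the Supplemental Material. ∎

The next lemma is known in substance: it is the key step in the proof of [9, Theorem 4]. To keep the paper self-contained, we prove it in Section IV, using a duality argument in place of an explicit wave packet.

**Lemma 2.** *If $\sigma_1^2\sigma_2^2<1/4$, then for some finite $K$ there is a code in $\mathcal H_K$ with $\Delta_{\sigma_1,\sigma_2}>0$.*

Theorem 1, Lemma 2 and the coding theorem combine as follows.

**Corollary 3.** *If $\mathcal N$ is finite-dimensional, $\rho$ is invertible and $F(\mathcal N;\psi,\phi)>1$, then $Q(\mathcal N)>0$.*

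For one depolarized qubit, $F=2\eta^2$, which recovers the bound of [10]. Entangled pairs do not improve on it.

**Proposition 4.** *If $n\le2$ and $\eta\le1/\sqrt2$, then $F(\mathcal D_\eta^{\otimes n};\psi,\phi)\le1$ for all orthonormal $\psi,\phi$.*

The proof is in Section II.2. With three qubits the situation changes. Take
$$
|W\rangle=\frac{|100\rangle+|010\rangle+|001\rangle}{\sqrt3},\qquad
|\overline W\rangle=\frac{|011\rangle+|101\rangle+|110\rangle}{\sqrt3}.
$$

**Theorem 5.** *For $0\le\eta<1$ and $x=\eta^2$,*
$$
F(\mathcal D_\eta^{\otimes3};W,\overline W)
=\frac{8x(1+2x)^2}{9(1+3x)}+\frac{12x(1-x^2)}{9+23x+16x^2}+\frac{4x(1-x)}{9}. \tag{2}
$$

*Proof sketch.* The output splits into one spin-$\frac32$ sector and two spin-$\frac12$ sectors. In each of them $\rho$ is diagonal and $\Gamma$ raises the weight by one. The three terms come from the middle step of the quartet, its two outer steps, and the doublets. The computation is in Section II.1. ∎

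At $x=\frac12$, Eq. (2) reads
$$
F=\frac{32}{45}+\frac9{49}+\frac19=\frac{2218}{2205}>1 .
$$

***New lower bound on the capacity threshold —*** Let
$$
P(x)=320x^5+776x^4+752x^3+195x^2-234x-81 .
$$
Its coefficients change sign once. Hence it has exactly one positive root $x_*$, and $P(x)>0$ for $x>x_*$. Put $p_*=\frac34(1-\sqrt{x_*})$.

**Theorem 6.** *The qubit depolarizing channel has positive quantum capacity for every $0\le p<p_*$. In particular,*
$$
p_{\rm th}\ \ge\ p_*\ >\ 0.2213895 .
$$

*Proof.* The case $p=0$ is trivial. Clearing denominators in (2) gives
$$
F-1=\frac{P(x)}{9(1+3x)(9+23x+16x^2)} .
$$
For $0<p<p_*$ we have $x_*<x<1$, so $F>1$. Corollary 3 then gives $Q(\mathcal D_\eta)=\frac13Q(\mathcal D_\eta^{\otimes3})>0$.

To locate the root, expand
$$
P(\tfrac12-d)=\tfrac{13}4-1013d+2887d^2-3104d^3+1576d^4-320d^5 .
$$
At $d=0.003238$ the last two terms have a positive sum, and the first four add up to more than
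$$
3.25-3.280094+0.030269-0.000106>0 .
$$
Thus $x_*<0.496762<0.704814^2$, and $p_*>\frac34\cdot0.295186=0.2213895$. ∎

The table places this bound in the history of the problem.

| Year | Method | Lower bound on $p_{\rm th}$ |
|---|---|---|
| 1996 | Hashing [3] | 0.18929 |
| 1996 | Repetition code [4] | 0.19036 |
| 2008 | Concatenated codes [5] | 0.19128 |
| 2026 | Symmetric codes [6] | 0.19397 |
| 2026 | Certified computation [7] | 0.194868 |
| 2026 | Product vacuum, numerical bosonic code [8] | 0.2029161 |
| 2026 | Product vacuum, exact Gaussian threshold [10] | 0.2196699 |
| 2027 | $W$ vacuum (Theorem 6) | **0.2213895** |

The same block also helps for the qutrit depolarizing channel $X\mapsto\eta X+(1-\eta)\,\mathrm{tr}(X)\,\mathbb I/3$. There a single-qutrit vacuum has $F>1$ only for $\eta>2/3$, while the $W$ vacuum gives positive capacity at $\eta=2/3$ and slightly below (Section II.3).

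Theorem 6 does not determine the threshold, and the interval from $p_*$ to $1/4$ remains open. We do not claim that $W$ is the best vacuum, and the argument gives no explicit rate. By Corollary 3, any block with $F>1$ at a larger value of $p$ would improve the bound again.

---

# Supplemental Material

## I. Background and notation

We use three standard facts.

**(F1) Uncertainty relation [13].** Let $R$ be a qubit and $B$ a finite-dimensional system. Let $U$ and $V$ be the outcomes of measuring $R$ in the computational and Hadamard bases, respectively. Every state on $RB$ satisfies
$$
S(U|B)+S(V|B)\ge1+S(R|B).
$$

**(F2) Semicontinuity [14].** Relative entropy is jointly lower semicontinuous under weak convergence of probability measures on $\mathbb R$. For a uniform bit $U$, it follows that $I(U:Y)$ is lower semicontinuous in the two conditional laws of $Y$.

**(F3) Kadison–Schwarz inequality.** The adjoint of a channel satisfies $\mathcal N^*(Z^\dagger Z)\ge\mathcal N^*(Z)^\dagger\mathcal N^*(Z)$.

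For invertible $\rho$, define in its eigenbasis
$$
\langle A,B\rangle_\rho=\sum_{i,j}\frac{2\,\overline{A_{ij}}B_{ij}}{\lambda_i+\lambda_j}.
$$
This inner product is real on Hermitian operators, and $F=\langle\Gamma,\Gamma\rangle_\rho$. Completing the square in each matrix entry gives
$$
F=\max_Z\Bigl\{2\,\mathrm{Re}\,\mathrm{tr}(Z^\dagger\Gamma)-\tfrac12\,\mathrm{tr}\bigl[\rho(Z^\dagger Z+ZZ^\dagger)\bigr]\Bigr\}.
$$
By (F3), $F$ therefore cannot increase when a further channel is applied to the output.

## II. Depolarizing noise on small blocks

In this section
$$
a=\frac{1+\eta}2,\qquad b=\frac{1-\eta}2,\qquad x=\eta^2,\qquad \nu=ab=\frac{1-x}4 .
$$
Note that $a^2+b^2=2\nu+x=(1+x)/2$.

### 1. Three qubits

*Proof of Theorem 5.* For formal variables $z,w$, set $t=zw$, $\alpha=a+bt$ and $\beta=b+at$. Let
$$
X=(|0\rangle+z|1\rangle)(\langle0|+w\langle1|),\qquad
A=\mathcal D_\eta(X)=\begin{pmatrix}\alpha&\eta w\\ \eta z&\beta\end{pmatrix}.
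$$
Then $\det A=\nu(1+t)^2$. In $X^{\otimes3}$, the coefficient of $zw$ is $3|W\rangle\langle W|$, and that of $z^2w$ is $3|\overline W\rangle\langle W|$. The same coefficients of $A^{\otimes3}$ are thus $3\rho$ and $3\Gamma$.

By Schur–Weyl duality, in a fixed orthonormal basis,
$$
A^{\otimes3}=S_3(A)\ \oplus\ (\det A)A\ \oplus\ (\det A)A ,
$$
where $S_3(A)$ is the restriction to the symmetric subspace, written in the Dicke basis. In each summand, every monomial $z^mw^l$ in entry $(j,k)$ has $m-l=j-k$. Hence $\rho$ is diagonal and $\Gamma$ is supported on the first subdiagonal.

The diagonal of $S_3(A)$ is
$$
\alpha^3,\qquad \alpha^2\beta+2xt\alpha,\qquad \alpha\beta^2+2xt\beta,\qquad \beta^3 ,
$$
and its subdiagonal is
$$
\sqrt3\,\eta z\alpha^2,\qquad \eta z(2\alpha\beta+xt),\qquad \sqrt3\,\eta z\beta^2 .
$$
On this sector $3\rho$ therefore has the diagonal entries
$$
d_0=3a\nu,\quad d_1=a(2\nu+3x)+b\nu,\quad d_2=b(2\nu+3x)+a\nu,\quad d_3=3b\nu,
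$$
and $3\Gamma$ has the subdiagonal entries
$$
g_0=g_2=2\sqrt3\,\eta\nu,\qquad g_1=\eta(1+2x).
$$
The step from $j$ to $j+1$ contributes $\frac23\,g_j^2/(d_j+d_{j+1})$ to $F$.

*Middle step.* Since $d_1+d_2=\frac34(1+3x)$, this step gives the first term of (2).

*Outer steps.* The denominators $d_0+d_1$ and $d_2+d_3$ equal $\frac34(1+x)\pm\frac\eta2(1+2x)$. Their sum is $\frac32(1+x)$, and their product is
$$
\frac{9(1+x)^2-4x(1+2x)^2}{16}=\frac{(1-x)(9+23x+16x^2)}{16}.
$$
With $g_0^2=g_2^2=\frac34x(1-x)^2$, these two steps give the second term of (2).

*Doublets.* On each doublet, $3\rho=\nu\,\mathrm{diag}(2a+b,\ a+2b)$, and $3\Gamma$ has the single entry $2\eta\nu$. Together they contribute
$$
2\cdot\frac23\cdot\frac{4x\nu^2}{3\nu}=\frac{4x(1-x)}9 ,
$$
which is the third term. ∎

### 2. One and two qubits

*Proof of Proposition 4.* For $n=1$, covariance lets us take $\psi=|0\rangle$ and $\phi=|1\rangle$. Then $\rho=\mathrm{diag}(a,b)$ and $\Gamma=\eta|1\rangle\langle0|$, so $F=2x$.

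Let $n=2$. Since $\mathcal D_{\eta'}\circ\mathcal D_\eta=\mathcal D_{\eta'\eta}$, monotonicity of $F$ reduces the claim to $x=\frac12$. After local unitaries, $\psi=c|00\rangle+s|11\rangle$ with $c=\cos\frac\theta2$ and $s=\sin\frac\theta2$.

The quantity $F$ is a Hermitian form in $\phi$. It is invariant under opposite phase rotations of the two qubits, because these fix $\psi$. It is therefore diagonal in the basis $|10\rangle$, $|01\rangle$, $-s|00\rangle+c|11\rangle$ of $\psi^\perp$, and it suffices to check these three vectors.

The state $\rho$ equals $\nu\mathbb I$ on $\mathrm{span}\{|01\rangle,|10\rangle\}$. On $\mathrm{span}\{|00\rangle,|11\rangle\}$ it equals $G-\nu\mathbb I$, where
$$
G=\begin{pmatrix}ac^2+bs^2&xcs\\ xcs&as^2+bc^2\end{pmatrix},\qquad \det G=\nu+x(1-x)c^2s^2 .
$$

For $\phi=|10\rangle$ we have $\Gamma=\eta\bigl(a|10\rangle\langle\psi|+b|\psi'\rangle\langle01|\bigr)$, with $\psi'=s|00\rangle+c|11\rangle$. Thus
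$$
\begin{aligned}
F&=2x\bigl(a^2\langle\psi|G^{-1}|\psi\rangle+b^2\langle\psi'|G^{-1}|\psi'\rangle\bigr)\\
&=2x\,\frac{a^2\bigl[b+2(\eta-x)c^2s^2\bigr]+b^2\bigl[a-2(\eta+x)c^2s^2\bigr]}{\det G}=2x=1 .
\end{aligned}
$$
The case $\phi=|01\rangle$ is symmetric.

For the third vector, $\Gamma$ is supported on $\mathrm{span}\{|00\rangle,|11\rangle\}$. Let $\vec\tau$ be the Pauli matrices of this span, and let $\vec n=(x\sin\theta,0,\eta\cos\theta)$. On this span,
$$
\rho=\tfrac12\bigl(\tfrac34\mathbb I+\vec n\cdot\vec\tau\bigr),\qquad
\Gamma=\tfrac12\bigl(\partial_\theta\vec n\cdot\vec\tau-ix\tau_y\bigr).
$$
With $y=\sin^2\theta$, Eq. (1) becomes
$$
F=\frac43\left[x^2+|\partial_\theta\vec n|^2+\frac{(\vec n\cdot\partial_\theta\vec n)^2}{\frac9{16}-|\vec n|^2}\right]
=\frac43\left[\frac{2+y}4+\frac{y(1-y)}{1+4y}\right]
=1-\frac{1-y}{3(1+4y)} ,
$$
which is at most $1$. ∎

### 3. Three qutrits

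For a single qutrit, every orthonormal pair gives $F=6\eta^2/(2+\eta)$. This exceeds $1$ exactly when $\eta>\frac23$.

At $\eta=\frac23$, the qutrit channel acts on $\mathrm{span}\{|0\rangle,|1\rangle\}$ as
$$
X\mapsto\tfrac89\mathcal D_{3/4}(X)+\tfrac19\,\mathrm{tr}(X)\,|2\rangle\langle2| .
$$
Different erasure patterns are orthogonal. For the pair $W,\overline W$ we therefore get
$$
F=\frac{512F_3+192F_2+24F_1}{729},
$$
where $F_k$ is the value of (1) when $k$ qubits survive and pass through $\mathcal D_{3/4}$.

- Eq. (2) at $x=\frac9{16}$ gives $F_3=\frac{289}{344}+\frac{175}{1024}+\frac7{64}>1.12$.
- For $k=2$, $\Gamma$ is supported on the triplet, with both subdiagonal entries equal to $\sqrt2/4$. There $\rho=\mathrm{diag}(21,31,5)/64$, so $F_2=\frac4{13}+\frac49>0.75$.
- For $k=1$, $\rho$ is diagonal and $\Gamma=\frac12|1\rangle\langle0|$, so $F_1=\frac12$.

Hence $F>(573.44+144+12)/729>1$. Since $F$ is continuous in $\eta$, Corollary 3 applies in a neighborhood of $\eta=\frac23$.

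## III. Gaussian limit

This section proves Theorem 1.

### 1. The two observables

Write $\Gamma=(\Gamma_1-i\Gamma_2)/\sqrt2$ with $\Gamma_1,\Gamma_2$ Hermitian. Both are traceless, because $\phi\perp\psi$. Changing the phase of $\phi$ rotates the pair $(\Gamma_1,\Gamma_2)$, so we may assume $\langle\Gamma_1,\Gamma_2\rangle_\rho=0$. Put $J_l=\langle\Gamma_l,\Gamma_l\rangle_\rho$. Then $J_1+J_2=2F$.

Let $L_l$ be the symmetric logarithmic derivative, that is, the Hermitian solution of $\frac12(\rho L_l+L_l\rho)=\Gamma_l$. It satisfies $\mathrm{tr}(L_lB)=\langle\Gamma_l,B\rangle_\rho$ for all $B$. If $J_l>0$, the observable $O_l=L_l/J_l$ obeys
$$
\mathrm{tr}(\rho O_l)=0,\qquad \mathrm{tr}(\rho O_l^2)=\frac1{J_l},\qquad \mathrm{tr}(\Gamma O_l)=\mu_l, \tag{3}
$$
where $\mu_1=1/\sqrt2$ and $\mu_2=-i/\sqrt2$. By (F3),
$$
\frac1{J_l}\ \ge\ \|\mathcal N^*(O_l)\psi\|^2\ \ge\ |\mu_l|^2=\frac12 .
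$$
So each $J_l$ is at most $2$. As $J_1+J_2>2$, both are positive. Define $\sigma_l^2=1/J_l-\frac12\ge0$. Then
$$
\sigma_1^2\sigma_2^2=\frac14-\frac{F-1}{J_1J_2}<\frac14 .
$$

### 2. Convergence of the measurement statistics

The receiver measures $O_l$ on each of the $M$ outputs, adds the outcomes, and divides by $\sqrt M$. Call the result $Y_l^{(M)}$. For the input $E_M\chi$, its characteristic function at $t\in\mathbb R$ is
$$
\langle\chi|E_M^\dagger T^{\otimes M}E_M|\chi\rangle,\qquad T=\mathcal N^*\bigl(e^{itO_l/\sqrt M}\bigr).
$$
By (3), uniformly for $z,w$ in compact subsets of $\mathbb C$,
$$
\Bigl(\langle\psi|+\tfrac{w}{\sqrt M}\langle\phi|\Bigr)T\Bigl(|\psi\rangle+\tfrac z{\sqrt M}|\phi\rangle\Bigr)
=1+\frac1M\Bigl[zw+it(\mu_lz+\bar\mu_lw)-\frac{t^2}{2J_l}\Bigr]+O(M^{-3/2}).
$$
The $M$-th power of this expression converges locally uniformly to the exponential of the square bracket. Since $\hat r_l=\mu_l\hat a+\bar\mu_l\hat a^\dagger$, normal ordering shows that this exponential equals
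$$
e^{-\sigma_l^2t^2/2}\sum_{j,k\ge0}\frac{w^jz^k}{\sqrt{j!\,k!}}\,\langle j|e^{it\hat r_l}|k\rangle .
$$
For $j,k\le K$, the coefficient of $w^jz^k$ in the $M$-th power is
$$
\sqrt{\tbinom Mj\tbinom Mk\,M^{-j-k}}\ \langle j|E_M^\dagger T^{\otimes M}E_M|k\rangle .
$$
Locally uniform convergence implies convergence of Taylor coefficients, and $\binom MkM^{-k}\to1/k!$. Therefore
$$
\langle j|E_M^\dagger T^{\otimes M}E_M|k\rangle\ \longrightarrow\ e^{-\sigma_l^2t^2/2}\,\langle j|e^{it\hat r_l}|k\rangle .
$$
Now let $\chi\in\mathcal H_K$ be a unit vector. By Lévy's continuity theorem, $Y_l^{(M)}$ converges in law to the outcome of measuring $\hat r_l$ on $\chi$, plus independent Gaussian noise of variance $\sigma_l^2$.

### 3. The bound on coherent information

Purify $\omega_M$ as $\bigl(|0\rangle_RE_M\chi_0+|1\rangle_RE_M\chi_1\bigr)/\sqrt2$, and let $B$ be the output of $\mathcal N^{\otimes M}$. The two measurements of $R$ in (F1) prepare the encoded versions of the two ensembles that define $\Delta$. By (F1) and data processing,
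$$
I_c(\omega_M,\mathcal N^{\otimes M})=-S(R|B)\ \ge\ I\bigl(U:Y_1^{(M)}\bigr)+I\bigl(V:Y_2^{(M)}\bigr)-1 .
$$
By Section III.2 and (F2), the lower limit of the right side is at least $\Delta_{\sigma_1,\sigma_2}(\chi_0,\chi_1)$. This proves Theorem 1. ∎

## IV. A code for noisy quadratures

### 1. A moment lemma

Let $\mathcal C$ be the space of real continuous functions with compact support in $(0,\infty)$. For $h\in\mathcal C$, write $m_k=\int_0^\infty q^kh(q)\,dq$.

**Lemma IV.1.** *Let $0<s<\gamma$ and $\varepsilon>0$. There is $h\in\mathcal C$ with*
$$
\sum_{k\ \mathrm{odd}}\frac{s^k}{k!}\,m_k^2+\int_0^\infty h(q)^2e^{-\gamma q^2}dq\ <\ \varepsilon\,m_0^2 . \tag{4}
$$

*Proof.* Suppose not. Then $m_0$ is a bounded linear functional of the vector
$$
\Bigl(\bigl(\sqrt{s^k/k!}\;m_k\bigr)_{k\ \mathrm{odd}},\ \ h\,e^{-\gamma q^2/2}\Bigr)\in\ell^2\oplus L^2(0,\infty).
$$
By the Riesz theorem it is represented by some $(c,v)\in\ell^2\oplus L^2(0,\infty)$. Since $h\in\mathcal C$ is arbitrary,
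$$
1=\sum_{j\ge0}b_j\,q^{2j+1}+e^{-\gamma q^2/2}v(q)\qquad\text{for almost all }q>0,
$$
where $b_j=c_{2j+1}\sqrt{s^{2j+1}/(2j+1)!}$. The series converges uniformly on compact sets. From $(2j+1)!\ge4^j(j!)^2$ we get
$$
|b_j|\,j!\le\|c\|\,\sqrt s\,(s/2)^j .
$$

Multiply the identity by $e^{-\zeta q^2}$, with $\zeta>s/2$, and integrate over $q>0$. The last bound justifies termwise integration, and we obtain
$$
\frac{\sqrt\pi}{2\sqrt\zeta}=\sum_{j\ge0}\frac{b_j\,j!}{2\,\zeta^{j+1}}+\int_0^\infty e^{-(\zeta+\gamma/2)q^2}v(q)\,dq .
$$
The series is holomorphic for $|\zeta|>s/2$, and the integral is holomorphic for $\mathrm{Re}\,\zeta>-\gamma/2$. So the right side is holomorphic on the nonempty annulus $s/2<|\zeta|<\gamma/2$. By the identity theorem, its square equals $\pi/(4\zeta)$ there. This is impossible, because $1/\zeta$ has no holomorphic square root on an annulus around the origin. ∎

### 2. Construction of the code

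*Proof of Lemma 2.* Choose $r>0$ and $0<\sigma^2<\frac12$ with $r^2\sigma_1^2\le\sigma^2$ and $r^{-2}\sigma_2^2\le\sigma^2$. Squeezing a code rescales the two quadratures by reciprocal factors, and adding noise cannot increase $\Delta$. It therefore suffices to treat $\sigma_1=\sigma_2=\sigma$. We impose the Fock cutoff at the end. In the estimates below, information is measured in nats.

Fix $s$ with $\sigma^2<s<\frac12$, and put
$$
\delta=s-\sigma^2,\qquad \gamma=\frac1{2s}-s .
$$
The condition $s<\frac12$ is exactly $\gamma>s$. For $0<\varepsilon\le\frac18$, take $h$ from Lemma IV.1. Scale it so that $f(q)=h(q)e^{sq^2/2}$ has unit $L^2$ norm, which preserves (4). In the position representation, set
$$
\chi_0(q)=f(q),\qquad \chi_1(q)=f(-q).
$$
These functions have disjoint supports, so they form a code.

For a centered Gaussian variable $\xi$ of variance $\sigma^2$, we will twice use the identity
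$$
\mathbb E\,e^{-(q+\xi)^2/(2\delta)}=\sqrt{\delta/s}\ e^{-q^2/(2s)} . \tag{5}
$$

*Uncertainty about $U$.* Let $\ell(y)=y|y|/(2\delta)$. Conditional entropy is at most the cross entropy of the guess $\Pr[U=0\mid y]=1/(1+e^{-\ell(y)})$. By reflection symmetry,
$$
H(U|Y_1)\le\int_0^\infty f(q)^2\ \mathbb E\ln\bigl(1+e^{-\ell(q+\xi)}\bigr)\,dq .
$$
Split the expectation according to the sign of $y=q+\xi$.

- For $y\ge0$, the logarithm is at most $e^{-y^2/(2\delta)}$. By (5), this part contributes at most $e^{-q^2/(2s)}$.
- For $y<0$, the logarithm is at most $1+y^2/(2\delta)$. Also $(y-q)^2\ge y^2+q^2$, so the density of $y$ is at most $e^{-q^2/(2\sigma^2)}$ times the density of $\xi$. This part contributes at most $\bigl(1+\frac{\sigma^2}{2\delta}\bigr)e^{-q^2/(2s)}$.

With $C=2+\sigma^2/(2\delta)$, Eq. (4) gives
$$
H(U|Y_1)\le C\int_0^\infty h(q)^2e^{-\gamma q^2}dq\le C\varepsilon\,m_0^2 . \tag{6}
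$$

*Information about $V$.* Given $Y_2=y$, declare a click with probability $e^{-y^2/(2\delta)}$. By (5), the click corresponds to the operator $\sqrt{\delta/s}\;e^{-\hat r_2^2/(2s)}$. With $\kappa=\sqrt{\delta/(2\pi)}$, its position kernel is
$$
\kappa\,e^{-s(q-q')^2/2}=\kappa\,e^{-sq^2/2}\,e^{-sq'^2/2}\sum_{k\ge0}\frac{(sqq')^k}{k!}.
$$
The click probabilities for $V=0$ and $V=1$ are therefore
$$
\pi_0=2\kappa\sum_{k\ \mathrm{even}}\frac{s^k}{k!}m_k^2\ \ge\ 2\kappa m_0^2,
\qquad
\pi_1=2\kappa\sum_{k\ \mathrm{odd}}\frac{s^k}{k!}m_k^2\ \le\ \frac{\pi_0}8 ,
$$
where the last inequality uses (4).

By data processing, $I(V:Y_2)$ is at least half the relative entropy of the click distribution for $V=1$ with respect to the average click distribution. Using $D(P\|P')\ge\sum_i\bigl(\sqrt{P_i}-\sqrt{P'_i}\bigr)^2$, we get
$$
I(V:Y_2)\ \ge\ \frac12\Bigl(\sqrt{\tfrac{\pi_0+\pi_1}2}-\sqrt{\pi_1}\Bigr)^2\ \ge\ \frac{\pi_0}{16}\ \ge\ \frac{\kappa\,m_0^2}8 . \tag{7}
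$$

*Conclusion.* The constants $C$ and $\kappa$ do not depend on $\varepsilon$, and (4) forces $m_0\ne0$. For $\varepsilon<\kappa/(8C)$, Eqs. (6) and (7) give $I(V:Y_2)>H(U|Y_1)$. This says that $\Delta>0$.

Finally, squeeze this code to obtain one with $\Delta_{\sigma_1,\sigma_2}>0$. Project its two vectors onto $\mathcal H_K$ and orthonormalize them. As $K\to\infty$ the resulting codes converge in norm, so their outcome laws converge weakly. By (F2), $\Delta_{\sigma_1,\sigma_2}$ is positive for some finite $K$. ∎
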